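# Beyond the Product Rate: Sharp Bounds for Learning Heterogeneous Treatment Effect Curves from Time-to-Event Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal learners estimate heterogeneous treatment effects (HTEs) from censored data with error of order $\delta_0+r$. Here $\delta_0$ is the oracle error of the model class, and $r$ is the product of the errors of a survival model and a censoring model. We determine when this product is necessary. We work in discrete time with known propensities bounded away from 0 and 1, known hazard bounds with bounded sums, and a finite class that contains the true effect *curve*. The optimal error is then an explicit function of $\delta_0$, $r$, the between-arm error $\zeta$ of the censoring model, and the shape of the curve, with constants free of the number of time points. The upper bound uses known bounds $r,\zeta$ and holds for every class. The lower bound is a worst case over fits and over classes of a given size. It holds for every curve with small enough increments, at any horizon with non-negligible prior censoring.

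Orthogonal learning is optimal if $\zeta\ge r$. If $\zeta=0$ and $r\ge\delta_0$, the optimal error on a fine time grid is $\delta_0$ for an immediate and sustained effect, $r^{1/5}\delta_0^{4/5}$ for a linear onset, $r^{1/3}\delta_0^{2/3}$ for a simple crossing, and $r$ for a delayed effect. For randomized trials in which treatment does not affect censoring, we also give a learner that needs no nuisance model, hazard bound or overlap condition. It has a weighted oracle bound that is quadratic in the number of time points.

## 1 Introduction

Two-stage learners are motivated by the idea that a treatment effect can be much simpler than a patient's prognosis. In a randomized trial without censoring, the effect can indeed be learned at the rate of its own model class, however complicated the prognosis is [13, 16].

Censoring appears to end this. Frauen, Schröder, Hess and Feuerriegel [9] construct orthogonal survival learners whose weights protect against low treatment, censoring and survival overlap. Each needs a survival model and a censoring model, and its bias contains the product of their errors, even in a trial. Product terms of this kind are unavoidable for average effects [12]. Moreover, low overlap makes both models hard to fit exactly where robustness is wanted.

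This leaves three **questions**. ① Is the product of the survival and censoring errors necessary for HTEs? ② If not, what is the optimal rate? ③ Can a learner be robust to all three types of low overlap without estimating the functions that define them?

Our answers come from learning all horizons together. An error of the censoring model that is shared by both arms multiplies the effects at two consecutive times by the same factor. The earlier effect therefore reveals the factor, provided that it is not too small. This introduces a fourth type of overlap, which we call *effect overlap*.

Our **contributions** are:

1. We give a model-agnostic learner and an oracle inequality for it under bounded hazards and treatment overlap. It allows estimated propensities and misspecified classes (Theorem 5.1).
2. For known propensities and well-specified classes, we determine the minimax rate curve by curve (Theorem 5.2). The lower bound is a worst case over classes and fits. It requires small increments and non-negligible censoring before the horizon.
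3. For trials with treatment-independent censoring, we prove a weighted oracle inequality with no nuisance estimate and no overlap condition (Theorem 6.2). Its weight combines all four types of overlap, and the learner never computes it.

## 2 Related work

**Orthogonal learning of HTEs from censored data.** The DR- and R-learners [8, 13, 16] and their weighted versions [15] have been extended to censored outcomes [4, 9, 24]. Recent work estimates whole effect curves [10, 17, 20]. These methods share structure across time to stabilize the second stage, but still rely on fitted nuisance functions to remove censoring bias.

**Optimality with black-box nuisances.** We use the structure-agnostic framework of [2], in which only the accuracy of the fits is known. In this framework, doubly robust estimators of average effects are optimal [12]. Minimax rates for uncensored HTEs under smoothness are given in [14]. Our lower bounds use random signs on a fine partition, as in [18, 19].

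**Treatment-independent censoring.** This condition is known to protect tests of no effect [5], and it is used for estimating hazard differences [7]. Those targets can be expressed within risk sets. A difference in survival probabilities cannot.

**Estimation by pairwise tests.** Building estimators from tests goes back to Le Cam and Birgé [3], and the min–max form appears in [1]. Tests from the closest points of convex sets are developed in [11]. Moduli of continuity as minimax rates are due to [6]. We use these tools as they stand. Our contribution lies in the convex sets, the stability bounds and the matching constructions.

**Research gap:** We know of no published result that determines when the product remainder is necessary for survival effect curves, or what replaces it otherwise. Table 1 summarizes the guarantees.

*Table 1: Guarantees with known propensities.*

| Learner | Nuisance fits | Hazard bounds and overlap | Censoring may depend on treatment | Error |
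|---|---|---|---|---|
| Survival DR-learner [9, 24] | needed | assumed | yes | $\delta_0+r$ |
| Theorem 5.2 | any accuracy | assumed | yes | $\omega_t$ in (3), sharp |
| Theorem 6.2 | none | none | no | $K\delta_0$, weighted, for $K$ time points |

## 3 Problem setup

**Data:** We observe $n$ independent copies of $Z=(X,A,\min\{T,C\},\mathbf 1(T\le C))$, with covariates $X$ and treatment $A\in\{0,1\}$. The event time $T$ and the censoring time $C$ lie in $\{0,\dots,K\}$, where $K$ stands for any time after follow-up. Time indices run over $0,\dots,K-1$. The indicators
$$Y_i=\mathbf 1(T\ge i,C\ge i),\quad Y_i^+=\mathbf 1(T>i,C\ge i),\quad N_i^S=Y_i-Y_i^+,\quad N_i^G=Y_i^+-Y_{i+1}$$
are observed.

**Key definitions:** Let $\pi(x)=\mathbb P(A=1\mid x)$, $S_i(x,a)=\mathbb P(T>i\mid x,a)$ and $G_i(x,a)=\mathbb P(C>i\mid x,a)$, with $S_{-1}=G_{-1}=1$. The hazards are $\lambda_i^S=1-S_i/S_{i-1}$ and $\lambda_i^G=1-G_i/G_{i-1}$. For a sequence $y$, write $\nabla y_i=y_i-y_{i-1}$.

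**Causal estimand:** The effect curve $\tau(x)$ has entries
$$\tau_t(x)=\mathbb P(T(1)>t\mid x)-\mathbb P(T(0)>t\mid x).$$
A generic curve is denoted by $\gamma\in[-1,1]^K$, with $\gamma_{-1}=0$. The model class $\mathcal G$ is a finite set of curve-valued functions of $x$. Infinite classes are handled through nets.

**Assumption 3.1 (identifiability).** $T=T(A)$, $A\perp(T(0),T(1))\mid X$, and $T\perp C\mid X,A$.

This assumption holds throughout and gives $\tau_t(x)=S_t(x,1)-S_t(x,0)$. Hats denote fits, which we treat as fixed, as when they come from an independent sample.

**Assumption 3.2 (bounded hazards and overlap).** There are known $L\ge2$ and $\alpha_i,\beta_i\in(0,1/2]$ with $\sum_i\alpha_i\le L$ and $\sum_i\beta_i\le L$ such that
$$\lambda_i^S,\hat\lambda_i^S\in[0,\alpha_i],\qquad \lambda_i^G,\hat\lambda_i^G\in[0,\beta_i],\qquad \pi,\hat\pi\in[1/L,1-1/L].$$
Every $g\in\mathcal G$ satisfies $|\nabla g_i|\le\alpha_i$, as $\tau$ then does.

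Put $\bar\alpha_i=\sum_{j\le i}\alpha_j$ and $\|y\|_\alpha^2=\sum_iy_i^2/\alpha_i$, and define $\|y\|_\beta$ likewise. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L$. Risks average over the sample and an independent $X$.

**Nuisance errors:** The relative error of the censoring model is
$$R_i=\frac{G_i}{\hat G_i}=\prod_{j\le i}(1-\ell_j),\qquad \ell_i=\frac{\lambda_i^G-\hat\lambda_i^G}{1-\hat\lambda_i^G}\in[-2\beta_i,\beta_i].$$
At each $x$, define
$$\varepsilon_S=\max_{i,a}\frac{|\lambda_i^S-\hat\lambda_i^S|}{\alpha_i}\le1,\qquad \varepsilon_G=\max_{i,a}\frac{|\ell_i|}{\beta_i}\le2,\qquad \varepsilon_D=\|\ell(x,1)-\ell(x,0)\|_\beta.$$
The *between-arm error* $\varepsilon_D$ vanishes exactly when the ratio $G(x,1)/G(x,0)$ is fitted correctly. If treatment does not affect censoring, this holds for every fit that omits treatment, however poor the fit is.

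## 4 Background on orthogonal learning

**Where the product comes from:** With known $\pi$, the survival DR-learner regresses
$$\varphi_t=\hat S_t(X,1)-\hat S_t(X,0)-\frac{A-\pi}{\pi(1-\pi)}\,\hat S_t\sum_{i\le t}\frac{N_i^S-Y_i\hat\lambda_i^S}{\hat S_i\hat G_{i-1}}$$
on $X$, where omitted arguments are $(X,A)$. Summing the identity $\nabla(S/\hat S)_i=-(S_{i-1}/\hat S_i)(\lambda_i^S-\hat\lambda_i^S)$ gives
$$\mathbb E[\varphi_t\mid x]-\tau_t(x)=B_t(x,1)-B_t(x,0),\qquad B_t=\hat S_t\sum_{i\le t}(1-R_{i-1})\frac{S_{i-1}}{\hat S_i}(\lambda_i^S-\hat\lambda_i^S).\tag{1}$$
Under Assumption 3.2, this standard remainder (cf. [23]) is $O(\varepsilon_S\varepsilon_G)$.

**The bias persists when $\varepsilon_D=0$:** Take $K=2$, $\pi=1/2$, fits that are constant in $x$, and a censoring fit shared by the arms. For a sign $\sigma(x)$, let $G_0=\hat G_0(1+\epsilon\sigma)$ and $S_i=\hat S_i+\epsilon\sigma$ for $i=0,1$ in both arms. The effect curve does not depend on $x$. Yet at $t=1$ the bias (1) equals $\epsilon^2\{\hat\lambda_1^S(1)-\hat\lambda_1^S(0)\}$ at every $x$.

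**What a single horizon misses:** If censoring is the same in both arms, then
$$\operatorname{Cov}(A,Y_i\mid X)=\pi(1-\pi)G_{i-1}\,\tau_{i-1},\qquad \operatorname{Cov}(A,Y_i^+\mid X)=\pi(1-\pi)G_{i-1}\,\tau_i.\tag{2}$$
The same unknown weight appears twice. Hence $\tau_i/\tau_{i-1}$ is a ratio of covariances, much like a Wald ratio under a no-interaction assumption [22].

We cannot estimate this ratio directly, because both covariances may be arbitrarily irregular in $x$ and the denominator may vanish. Our learners avoid the division.

## 5 A general toolbox for learning effect curves

**Overview:** The learner has three steps. ① We form pseudo-outcomes. ② We describe all conditional means that are compatible with a candidate curve. ③ We compare candidates in pairs. There is one tuning parameter $r\in[0,2]$, which expresses how far the fits are trusted.

**① Pseudo-outcomes.** Let $J=(J^S,J^G)$, where
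$$J_i^S=-N_i^S/\hat G_{i-1},\qquad J_i^G=(\hat\lambda_i^GY_i^+-N_i^G)/\hat G_i.$$
Given $(X,A)$, their means are $M_i^S=R_{i-1}\nabla S_i$ and $M_i^G=S_i\nabla R_i$. Let $\hat M$ be any fit with $|\hat M_i^S|\le2e^{2L}\alpha_i$ and $|\hat M_i^G|\le 2e^{2L}\beta_i$. The choice $\hat M=0$ is allowed. With $\hat\pi_1=\hat\pi$ and $\hat\pi_0=1-\hat\pi$, set
$$J(a)=\hat M(X,a)+\frac{\mathbf 1(A=a)}{\hat\pi_a}\{J-\hat M(X,a)\},$$
$$\Phi=\big(J^S(1)-J^S(0),\;J^G(1)-J^G(0),\;J^G(0)\big).$$
We give $\mathbb R^{3K}$ the Hilbert norm $\|(y^1,y^2,y^3)\|^2=\|y^1\|_\alpha^2+\|y^2\|_\beta^2+\|y^3\|_\beta^2$.

**② Compatible means.** Let $\mathcal K_x(\gamma)$ be the set of vectors $(R_{i-1}\nabla\gamma_i,\ \gamma_i\nabla R_i,\ \nu_i)_i$, where now $(R,\nu)$ ranges over all sequences with $R_{-1}=1$ and
$$(1-\beta_i)R_{i-1}\le R_i\le(1+2\beta_i)R_{i-1},\qquad |\nu_i-\hat S_i(x,0)\nabla R_i|\le r\bar\alpha_i\beta_iR_{i-1}.$$
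These constraints are linear, so $\mathcal K_x(\gamma)$ is a nonempty compact polytope.

**③ Pairwise second stage.** For $g,h\in\mathcal G$, let $(u(x),v(x))$ be a closest pair of points in $\mathcal K_x(g(x))\times\mathcal K_x(h(x))$. Among closest pairs we take the unique one of least norm. Writing $\mathbb P_n$ for the sample mean, define
$$\psi_{g,h}(Z)=\|\Phi-u(X)\|^2-\|\Phi-v(X)\|^2,\qquad \hat\tau\in\arg\min_{g\in\mathcal G}\max_{h\in\mathcal G}\mathbb P_n\psi_{g,h}.$$
The closest pair depends on the candidates and not on the outcomes. This is why the complexity of $R$ as a function of $x$ has no cost.

**The rate.** Define
$$\omega_t(\gamma;\delta,r)=\delta+|\gamma_t|\,\Omega_t(\gamma;\delta,r),\tag{3}$$
$$\Omega_t(\gamma;\delta,r)=\max\Big\{\sum_{i<t}\beta_ib_i:\ 0\le b_i\le r\bar\alpha_i,\ \ \sum_{i<t}\beta_i\gamma_i^2b_i^2\le\delta^2\Big\}.$$
One can read $b_i$ as an undetected error in the censoring hazard at time $i$. Orthogonality supplies the first constraint. The effect at time $i$ supplies the second.

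**Theorem 5.1 (oracle inequality).** *Under Assumptions 3.1 and 3.2, let $\varepsilon_\pi=|\hat\pi-\pi|\max_a(\|\hat M^S-M^S\|_\alpha+\|\hat M^G-M^G\|_\beta)$ and*
$$\delta^2=\frac{\log(2|\mathcal G|)}n+\min_{g\in\mathcal G}\mathbb E\|\nabla(g-\tau)\|_\alpha^2+\mathbb E\big[\varepsilon_D^2+\varepsilon_\pi^2+(\varepsilon_S\varepsilon_G-r)_+^2\big].$$
*Then*
$$\mathbb E\Big[\max_t\frac{(\hat\tau_t(X)-\tau_t(X))^2}{\omega_t(\tau(X);\delta,r)^2}\Big]\lesssim1 .$$

*Proof.* See Appendix A.2. ∎

The learner adapts to the shape of each patient's curve. The choice $r=2$ removes the product term from $\delta$ for all fits.

We next show that (3) is the right rate. Fix the fits and a known propensity $\hat\pi=\pi$. Let $\mathcal P(\mathcal G,r,\zeta)$ be the set of laws that satisfy Assumptions 3.1 and 3.2, have $\tau\in\mathcal G$, and obey $\varepsilon_S\varepsilon_G\le r$ and $\varepsilon_D\le\zeta$ at every $x$. A learner may use the sample, the fits, $\mathcal G$, $r$ and $\zeta$.

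**Theorem 5.2 (minimax rate).** *Let $1\le m\le n$ be an integer, $r\in[0,2]$ and $\zeta\ge0$. Fix a horizon $t$ and put*
$$\delta=\sqrt{m/n}+\min\{\zeta,r\}.$$

*(i) For all fits and all $\mathcal G$ with $|\mathcal G|\le2^m$, there is a learner with*
$$\sup_{\mathcal P(\mathcal G,r,\zeta)}\mathbb E\Big[\frac{(\hat\tau_t(X)-\tau_t(X))^2}{\omega_t(\tau(X);\delta,r)^2}\Big]\lesssim1 .$$
*One can use the learner above if $\zeta\le r$, and the DR-learner otherwise.*

*(ii) Suppose that $\sum_{j<i\le t}\beta_j\alpha_i\ge1/L$. Take $\pi=1/2$, $\hat\lambda_i^G=\beta_i/2$ and any $\hat\lambda^S_i\in[0,\alpha_i]$. There is $c_0=c_0(L)>0$ such that the following holds for every curve $\gamma$ with $|\nabla\gamma_i|\le c_0\alpha_i$. There are a curve $\gamma'$ with $\omega_t(\gamma';\delta,r)\asymp\omega_t(\gamma;\delta,r)$ and a class $\mathcal G$ of $2^m$ functions from $[0,1)$ to $\{\gamma,\gamma'\}$ such that*
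$$\inf_{\hat\tau}\sup_{\mathcal P(\mathcal G,r,\zeta)}\mathbb E|\hat\tau_t(X)-\tau_t(X)|\gtrsim\omega_t(\gamma;\delta,r).$$

*Proof.* See Appendix A.3. ∎

Theorem 5.2 does not require equal censoring in the two arms. Since $\Omega_t\le L^2r$, the rate is $\sqrt{m/n}+r$ whenever $\zeta\ge r$, so orthogonal learning is optimal there. For smaller $\zeta$, the shape of the curve decides.

## 6 Survival learners without the product remainder

**Effect overlap.** Define
$$\kappa_t(\gamma)=\min_{i\le t}|\gamma_i|/|\gamma_t|,\qquad\text{with }\kappa_t(\gamma)=1\text{ if }\gamma_t=0 .$$
This measures the shape of the effect and not its size. By Cauchy–Schwarz,
$$\omega_t(\gamma;\delta,r)\le\big(1+\sqrt L/\kappa_t(\gamma)\big)\,\delta\qquad\text{for every }r.\tag{4}$$

For example, consider a trial under Assumption 3.2 with fixed $K$, treatment-independent censoring and $\kappa_t(\tau(x))$ bounded below. Suppose each $\tau_i$ is $s$-Hölder on $[0,1]^p$. Use $\hat\lambda^S=\hat\lambda^G=0$ and $r=2$, and let $\mathcal G$ be a uniform $\epsilon$-net of such curves, so that $\log|\mathcal G|=O(\epsilon^{-p/s})$. Theorem 5.1 and (4) give the uncensored regression rate $n^{-s/(2s+p)}$, with constants that also depend on the class. Neither $G$ nor $S(\cdot,0)$ needs any regularity in $x$.

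**Vanishing effect overlap.** On a fine grid, effects start from zero and may return to it.

**Proposition 6.1.** *Let $K\ge2$, $\alpha_i=\beta_i=1/K$, $t=K-1$ and $0<\delta\le r$. Let $\gamma_i=\phi((i+1)/K)$ for a fixed Lipschitz function $\phi$ with $\phi(0)=0\ne\phi(1)$. With constants depending on $\phi$:*

*(a) Linear onset. If $|\phi(s)|\asymp s$, then $\omega_t\asymp\min\{\sqrt K\delta,\ r^{1/5}\delta^{4/5}\}$.*

*(b) Simple crossing. If $|\phi(s)|\asymp s|s-s_*|$ with $s_*\in(0,1)$, then $\omega_t\asymp r^{1/3}\delta^{2/3}$ for small $\delta$ and $K\ge1/\delta$.*

*(c) Delay. If $\phi$ vanishes on an interval, then $\omega_t\asymp r$ for large $K$.*

*Proof.* See Appendix A.4. ∎

If the Lipschitz constant is at most $c_0$, these are minimax rates in the sense of Theorem 5.2. With $\zeta=0$, uninformative fits ($r=2$), bounded $m$ and $K\ge\sqrt n$, they are $n^{-2/5}$, $n^{-1/3}$ and a constant. In (a) and (b), the rate improves on the product whenever $\delta=o(r)$.

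**A learner for arbitrary overlap.** We now drop Assumption 3.2. Suppose $\pi$ is known, and put
$$\rho_i=(A-\pi)^2Y_i,\qquad V_i=(A-\pi)(Y_i,Y_i^+)\in\mathbb R^2 .$$
Motivated by (2), associate with a curve the point $\mathcal R_0(\gamma)=\{(0,\gamma_0)\}$ and the rays $\mathcal R_i(\gamma)=\{c(\gamma_{i-1},\gamma_i):c\ge1\}$ for $i\ge1$. Let $(u_i,v_i)$ be the least-norm Euclidean closest pair in $\mathcal R_i(g(X))\times\mathcal R_i(h(X))$. Use step ③ with
$$\psi_{g,h}=\sum_i\big\langle u_i-v_i,\ \rho_i(u_i+v_i)-2V_i\big\rangle .\tag{5}$$

**Theorem 6.2 (no nuisance model, no overlap).** *Suppose Assumption 3.1 holds, $\pi$ is known and $C\perp A\mid X$. Let*
$$f_t=\pi(1-\pi)\,G_{t-1}\,\{(1-\pi)S_{t-1}(\cdot,1)+\pi S_{t-1}(\cdot,0)\}.$$
*There is a universal constant $c$ such that, for every finite $\mathcal G$ and every $g\in\mathcal G$,*
$$\mathbb E\Big[\max_tf_t(X)\,\kappa_t(g(X))^2\,(\hat\tau_t(X)-\tau_t(X))^2\Big]\le cK^2\Big(\frac{\log(2|\mathcal G|)}n+\mathbb E\max_i|g_i(X)-\tau_i(X)|\Big).$$

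*Proof.* See Appendix A.5. ∎

If $\tau\in\mathcal G$, take $g=\tau$. The weight $f_t$ is at least the treatment–censoring–survival weight of [9], and the bound has no nuisance remainder.

The effect-overlap factor is necessary. For $K=2$, $r=2$, $\zeta=0$ and small $\delta\le|\gamma_0|\le|\gamma_1|$, Theorem 5.2(ii) forces an error of order $\delta/\kappa_1(\gamma)$, although the other three overlaps hold.

## Appendix A: Proofs

We use three elementary facts. First, under Assumption 3.2, all true and fitted survival functions and all sequences $R$ from step ② lie in $[e^{-2L},e^{2L}]$. Second, for two such sequences with $\ell_i=-\nabla R_i/R_{i-1}$ and $\ell_i'=-\nabla R_i'/R_{i-1}'$, telescoping gives
$$|R_i-R_i'|\lesssim\sum_{j\le i}|\ell_j-\ell_j'|.\tag{6}$$
Third, rescaling $b$ in (3) gives
$$\omega_t(\gamma;d,r)\le\max\{1,d/\delta\}\,\omega_t(\gamma;\delta,r).\tag{7}$$

### A.1 Pairwise comparisons

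**Lemma A.1.** *Let $\psi_{g,h}=-\psi_{h,g}$. Fix $g\in\mathcal G$, and suppose that for all $h\in\mathcal G$,*
$$|\psi_{g,h}|\le B,\qquad \mathbb E\psi_{g,h}^2\le BD_h^2,\qquad \mathbb E\psi_{g,h}\le-D_h^2/2+\xi ,$$
*where $\xi\ge0$. Then the min–max estimator satisfies $\mathbb ED_{\hat\tau}^2\le c\{\xi+B\log(2|\mathcal G|)/n\}$ for a universal $c$.*

*Proof.* By Bernstein's inequality and a union bound, with probability at least $1-|\mathcal G|e^{-s}$, every $h$ satisfies
$$\mathbb P_n\psi_{g,h}\le\mathbb E\psi_{g,h}+\sqrt{2BD_h^2s/n}+Bs/n\le-D_h^2/4+\xi',\qquad \xi'=\xi+3Bs/n .$$
On this event,
$$D_{\hat\tau}^2/4-\xi'\le\mathbb P_n\psi_{\hat\tau,g}\le\max_h\mathbb P_n\psi_{\hat\tau,h}\le\max_h\mathbb P_n\psi_{g,h}\le\xi'.$$
Thus $D_{\hat\tau}^2\le8\xi'$. Integrating the tail bound proves the claim. ∎

If $(u,v)$ is a closest pair of two convex sets and $y$ lies in the first set, then $\langle y-u,v-u\rangle\le0$. Hence, for any $y$ within distance $\varrho$ of the first set,
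$$\|y-u\|^2-\|y-v\|^2=2\langle y-u,v-u\rangle-\|u-v\|^2\le2\varrho\|u-v\|-\|u-v\|^2 .\tag{8}$$

### A.2 Proof of Theorem 5.1

Let $d_x(\gamma,\gamma')$ be the distance between $\mathcal K_x(\gamma)$ and $\mathcal K_x(\gamma')$.

**Lemma A.2 (stability).** *For all $t$, $|\gamma_t'-\gamma_t|\lesssim\omega_t(\gamma;d_x(\gamma,\gamma'),r)$.*

*Proof.* Let $(R,\nu)$ and $(R',\nu')$ attain the distance $d$. The difference of the two points has coordinates
$$e_i=R_{i-1}'\nabla\gamma_i'-R_{i-1}\nabla\gamma_i,\qquad e_i'=\gamma_i'\nabla R_i'-\gamma_i\nabla R_i,\qquad e_i''=\nu_i'-\nu_i .$$
By Cauchy–Schwarz, each of these sequences has absolute sum $O(d)$. Since $\nabla(R\gamma)_i=R_{i-1}\nabla\gamma_i+\gamma_i\nabla R_i$,
$$W_i:=R_{i-1}'\gamma_i'-R_{i-1}\gamma_i=\sum_{j<i}(e_j+e_j')+e_i=O(d).$$

Put $z_i=|\ell_i-\ell_i'|/\beta_i$. The identity $e_i'=(\ell_i-\ell_i')R_{i-1}\gamma_i-\ell_i'W_i$ gives
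$$\sum_i\beta_i\gamma_i^2z_i^2\lesssim d^2.\tag{9}$$

Next, the constraints on $\nu$ and $\nu'$ give $|\nabla(R'-R)_i|\lesssim|e_i''|+r\bar\alpha_i\beta_i$. Summing yields $|R_i'-R_i|\lesssim d+r\bar\alpha_i$. The identity
$$(\ell_i-\ell_i')R_{i-1}=\nabla(R'-R)_i+\ell_i'(R_{i-1}'-R_{i-1})$$
then gives
$$z_i\lesssim r\bar\alpha_i+d+|e_i''|/\beta_i.\tag{10}$$

For a large constant $c_1(L)$, set $b_i=\min\{z_i/c_1,r\bar\alpha_i\}$. By (9), $b$ is feasible for $\Omega_t(\gamma;d,r)$. By (10), $z_i\le c_1(b_i+d+|e_i''|/\beta_i)$. So (6) gives
$$|R_{t-1}'-R_{t-1}|\lesssim\sum_{i<t}\beta_iz_i\lesssim d+\Omega_t(\gamma;d,r).$$
The lemma follows from $R_{t-1}'(\gamma_t'-\gamma_t)=W_t-\gamma_t(R_{t-1}'-R_{t-1})$. ∎

*Proof of the theorem.* Let $g$ attain the minimum in the definition of $\delta$, and put $\varepsilon_g=\|\nabla(g-\tau)\|_\alpha$. Then $\max_i|g_i-\tau_i|\le\sqrt L\,\varepsilon_g$. Using the same $(R,\nu)$ for both curves shows that $\mathcal K_x(g(x))$ and $\mathcal K_x(\tau(x))$ are within Hausdorff distance $O(\varepsilon_g)$.

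*Mean.* We have $\mathbb E[J(a)\mid x]-M(x,a)=(\pi_a/\hat\pi_a-1)(M-\hat M)(x,a)$, where $\pi_a=\mathbb P(A=a\mid x)$. Write arms as superscripts. Up to an error of norm $O(\varepsilon_\pi)$, the vector $\mathbb E[\Phi\mid x]$ equals
$$\big(R_{i-1}^0\nabla\tau_i,\ \tau_i\nabla R_i^0,\ S_i^0\nabla R_i^0\big)_i+\big((R^1-R^0)_{i-1}\nabla S_i^1,\ S_i^1\nabla(R^1-R^0)_i,\ 0\big)_i .$$

By (6), $|R_i^1-R_i^0|\lesssim\varepsilon_D$, and so $|\nabla(R^1-R^0)_i|\lesssim|\ell_i^1-\ell_i^0|+\beta_i\varepsilon_D$. The second vector therefore has norm $O(\varepsilon_D)$.

Also $|S_i^0-\hat S_i^0|\le\varepsilon_S\bar\alpha_i$, so
$$|(S_i^0-\hat S_i^0)\nabla R_i^0|\le\varepsilon_S\varepsilon_G\,\bar\alpha_i\beta_iR_{i-1}^0 .$$
The first vector is therefore within $O((\varepsilon_S\varepsilon_G-r)_+)$ of $\mathcal K_x(\tau(x))$.

It follows that the distance $\varrho(x)$ from $\mathbb E[\Phi\mid x]$ to $\mathcal K_x(g(x))$ satisfies $\mathbb E\varrho^2\lesssim\delta^2$. Put $D_h^2=\mathbb E\,d_X(g(X),h(X))^2$. Since $\psi_{g,h}$ is affine in $\Phi$, (8) gives
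$$\mathbb E\psi_{g,h}\le-D_h^2/2+2\mathbb E\varrho^2.$$

*Size and variance.* Index the $3K$ coordinates by $j$, and let $\mu_j$ be the corresponding $\alpha_i$ or $\beta_i$. Points of the polytopes satisfy $|u_j|,|v_j|\lesssim\mu_j$. A patient has at most one observed event or censoring. Hence $w_j=|u_j+v_j-2\Phi_j|$ satisfies $\sum_jw_j\lesssim1$ and $\mathbb E[w_j\mid X]\lesssim\mu_j$. Therefore
$$|\psi_{g,h}|\le\sum_j\frac{|u_j-v_j|}{\mu_j}w_j\lesssim1,\qquad \psi_{g,h}^2\le\Big(\sum_jw_j\Big)\sum_j\frac{(u_j-v_j)^2}{\mu_j^2}w_j ,$$
and $\mathbb E\psi_{g,h}^2\lesssim D_h^2$.

*Conclusion.* Lemma A.1 and the Hausdorff bound give $\mathbb E\,d_X(\tau(X),\hat\tau(X))^2\lesssim\delta^2$. Lemma A.2 and (7) complete the proof. ∎

### A.3 Proof of Theorem 5.2

**Part (i).** If $\zeta\le r$, apply Theorem 5.1 and (7). Otherwise take $\psi_{g,h}=(\varphi_t-g_t)^2-(\varphi_t-h_t)^2$, for which the min–max estimator is the DR-learner. Here $|\varphi_t|\lesssim1$ and the bias (1) is $O(r)$. Lemma A.1 with $g=\tau$ and $D_h^2=\mathbb E(h_t-\tau_t)^2$ gives squared error $O(m/n+r^2)$. This suffices because $\omega_t\ge\delta$.

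**Part (ii).** Write $\delta_0=\sqrt{m/n}$ and $\zeta'=\min\{\zeta,r\}$. Below, $c>0$ is chosen small depending on $L$, and implied constants do not depend on $c$.

*Step 1: the reference law.* There is $c_*(L)>0$ with the following property:

(∗) If $S$ has hazards in $[\alpha_i/8,3\alpha_i/8]$ and $|\nabla\gamma_i'|\le c_*\alpha_i$, then $S+\gamma'$ is a survival function with hazards in $[\alpha_i/16,\alpha_i]$.

Indeed, its hazard is $(S_{i-1}\lambda_i-\nabla\gamma_i')/(S_{i-1}+\gamma_{i-1}')$, where $S_{i-1}\ge e^{-L}$ and $|\gamma_{i-1}'|\le c_*L$. Set $c_0=c_*/4$.

Let $S^\circ$ have hazards $\alpha_i/4$, and let $G^\circ$ have hazards $\beta_i/2$. The reference law has control survival $S^\circ$, treated survival $S^\bullet=S^\circ+\gamma$, and censoring $G^\circ$ in both arms.

We will construct laws for two patient types $\sigma=\pm1$ such that:

- (P1) Both types have the same effect curve $\gamma'$. Both satisfy Assumption 3.2, $\varepsilon_G\le r$ and $\varepsilon_D\le\zeta$.
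- (P2) The equal mixture of their observed laws has Kullback–Leibler (KL) divergence $O(c^2\delta_0^2)$ from the observed reference law.
- (P3) $|\gamma_t'-\gamma_t|\gtrsim c\,\omega_t(\gamma;\delta,r)$.

Since $\varepsilon_S\le1$, (P1) gives $\varepsilon_S\varepsilon_G\le r$. For (P2) we use the chain rule: the KL divergence between times with hazards $\lambda$ and $\lambda'$ is at most $\sum_i(\lambda_i-\lambda_i')^2/\{\lambda_i'(1-\lambda_i')\}$. Censoring and mixing do not increase it.

*Step 2: two types that are invisible in the control arm.* Let $\sigma$ be a uniform sign, and let $\theta_i\in[0,\beta_i/8]$. Given $\sigma$, let $T$ and $C$ be independent with recursively defined hazards
$$\lambda_i^{S,\sigma}=\frac{\alpha_i}4+\frac{\alpha_i}{16}\big(\sigma-\mathbb E[\sigma\mid Y_i=1]\big),\qquad \lambda_i^{G,\sigma}=\frac{\beta_i}2+\theta_i\big(\sigma-\mathbb E[\sigma\mid Y_i^+=1]\big).$$
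Each conditional mean involves only hazards defined before it. The hazards lie in $[\alpha_i/8,3\alpha_i/8]$ and $[\beta_i/4,3\beta_i/4]$. The observed hazards of the mixture are exactly $\alpha_i/4$ and $\beta_i/2$, so
$$\mathbb E[S_i^\sigma G_k^\sigma]=S_i^\circ G_k^\circ\qquad(k=i-1,\,i).\tag{11}$$

Let $o_i^S=\log(S_i^-/S_i^+)$ and $o_i^G=\log(G_i^-/G_i^+)$. The hazards of the two types differ by $\alpha_i/8$ and $2\theta_i$. Hence $o_i^S\asymp\bar\alpha_i$ and $o_i^G\asymp\sum_{j\le i}\theta_j$. By Bayes' rule,
$$\mathbb E[\sigma\mid T>j,C>k]=-\tanh\{(o_j^S+o_k^G)/2\}.$$
The arguments are bounded, so the slope of $\tanh$ is of order one on their range. The mixture curves $\mathbb EG^\sigma$ and $\mathbb ES^\sigma$ therefore have hazards $\bar\lambda^G$ and $\bar\lambda^S$ with
$$\bar\lambda_i^G-\frac{\beta_i}2=\theta_i\big(\mathbb E[\sigma\mid C\ge i]-\mathbb E[\sigma\mid Y_i^+=1]\big)\asymp\theta_i\bar\alpha_i,\tag{12}$$
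$$\bar\lambda_i^S-\frac{\alpha_i}4=\frac{\alpha_i}{16}\big(\mathbb E[\sigma\mid T\ge i]-\mathbb E[\sigma\mid Y_i=1]\big)\asymp\alpha_i\sum_{j<i}\theta_j .\tag{13}$$

*Step 3: separation of order $|\gamma_t|\Omega_t$.* Let $b$ attain $\Omega_t=\Omega_t(\gamma;\delta,r)$, with $b_i=0$ for $i\ge t$. Use Step 2 with $\theta_i=c\beta_ib_i/\bar\alpha_i\le cr\beta_i$. By (12),
$$q_i:=\frac{\mathbb EG_i^\sigma}{G_i^\circ}=\prod_{j\le i}(1-\eta_j),\qquad\eta_j\asymp c\beta_jb_j ,$$
and $q_i\in[1/2,1]$ for small $c$. Define $P_{-1}=1$ and
$$P_i-1=(1-\eta_i)(P_{i-1}-1)-\frac{\eta_i\gamma_i}{S_i^\bullet},\qquad \gamma_i'=\frac{\gamma_i+(P_{i-1}-1)S_i^\bullet}{q_{i-1}} .$$
Substitution gives
$$S_i^\circ+q_k\gamma_i'=P_kS_i^\bullet\qquad(k=i-1,\,i).\tag{14}$$
The constraints on $b$ and Cauchy–Schwarz give
$$|P_i-1|\lesssim\sum_j\eta_j|\gamma_j|\lesssim c\min\{1,\delta\},\qquad |\nabla P_i|\lesssim c\beta_ib_i\big(|\gamma_i|+\min\{1,\delta\}\big).\tag{15}$$

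In the treated arm, give type $\sigma$ the survival function $S^\sigma+\gamma'$ and, for the moment, the censoring function $G^\sigma/P$. We check that both are valid.

By (14), $q_{i-1}\nabla\gamma_i'=\nabla\gamma_i+(P_{i-1}-1)\nabla S_i^\bullet$. Thus $|\nabla\gamma_i'|\le c_*\alpha_i$ for small $c$, and (∗) applies.

The hazard of $G^\sigma/P$ is $\lambda_i^{G,\sigma}+k_i^\sigma$, where $k_i^\sigma=(1-\lambda_i^{G,\sigma})\nabla P_i/P_i$. By (15),
$$|k_i^\sigma|\lesssim cr\beta_i,\qquad\|k^\sigma\|_\beta\lesssim c\delta .$$
So this hazard lies in $[\beta_i/8,7\beta_i/8]$ for small $c$.

Now (11) and (14) give
$$\mathbb E\big[(S_i^\sigma+\gamma_i')G_k^\sigma/P_k\big]=S_i^\bullet G_k^\circ\qquad(k=i-1,\,i).$$
These are the probabilities of $Y_i^+=1$ and $Y_{i+1}=1$, which determine the observed law. The mixture therefore has exactly the observed reference law in both arms.

Finally, replace $k^\sigma$ by $(\zeta'/\delta)k^\sigma$. This leaves $\gamma'$ unchanged. It gives $\varepsilon_D\lesssim c\zeta$ and $\varepsilon_G\lesssim cr$, so (P1) holds. The removed part $(\delta_0/\delta)k^\sigma$ has norm $O(c\delta_0)$, so (P2) holds.

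Since $1/q_{t-1}-1\ge\sum_{i<t}\eta_i$, there are constants $c_2,c_3>0$ depending only on $L$ with
$$|\gamma_t'-\gamma_t|\ge c\,(c_2|\gamma_t|\Omega_t-c_3\delta).$$
This proves (P3) if $c_2|\gamma_t|\Omega_t\ge2c_3\delta$.

*Step 4: separation of order $\delta$.* In the remaining case, $\omega_t\lesssim\delta=\delta_0+\zeta'$.

If $\delta_0\ge\zeta'$, make both types equal to the reference law, with $\gamma$ replaced by $\gamma_i'=\gamma_i+c\delta_0\bar\alpha_i$. The treated event hazards change by $O(c\delta_0\alpha_i)$ and $\varepsilon_G=0$. This gives (P1) and (P2). The condition on $t$ implies $\bar\alpha_t\ge L^{-2}$, which gives (P3).

If $\delta_0<\zeta'$, use Step 2 with $\theta_i=c\zeta'\beta_i$, and put $\gamma'=\gamma+S^\circ-\mathbb ES^\sigma$. Give treated patients survival $S^\sigma+\gamma'$ and censoring $G^\circ$. The mixture has exactly the observed reference law, and $\varepsilon_G,\varepsilon_D\lesssim c\zeta'$. By (13),
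$$|\nabla(\gamma'-\gamma)_i|\lesssim c\zeta'\alpha_i,\qquad \gamma_t'-\gamma_t\asymp c\zeta'\sum_{j<i\le t}\beta_j\alpha_i\gtrsim c\zeta' .$$
So (P1)–(P3) hold again.

In all three constructions, $\gamma_i'=\gamma_i/q_i'+O(\delta)$ for some $q_i'\in[1/2,1]$. Feasible vectors $b$ are bounded by $2L$. Hence a vector that is feasible for one curve becomes feasible for the other after division by a constant. It follows that $\omega_t(\gamma';\delta,r)\asymp\omega_t(\gamma;\delta,r)$.

*Step 5: encoding the type in the covariate.* Let $X$ be uniform on $[0,1)$. Divide the interval into $m$ equal blocks, and each block into $N$ equal cells. Let $\mathcal G$ consist of the $2^m$ functions that equal $\gamma$ or $\gamma'$ on each block.

On a $\gamma$-block, use the reference law. On a $\gamma'$-block, draw an independent sign for each cell and use the law of that type. By (P1), every realization belongs to $\mathcal P(\mathcal G,r,\zeta)$.

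Except with probability $n^2/N$, all observations fall in different cells. Averaged over the signs, the sample law is therefore within total variation $n^2/N$ of the product law in which the type is redrawn for each patient. By (P2), two such product laws that differ on one block have KL divergence $O((n/m)c^2\delta_0^2)=O(c^2)$.

For small $c$ and large $N$, Pinsker's inequality bounds the total variation between neighboring averaged laws by $1/2$. We now use Assouad's argument [21]. Under the uniform prior on $\mathcal G$, each block contributes at least $|\gamma_t'-\gamma_t|/(4m)$ to the risk of any learner. Summing over blocks and using (P3) proves (ii). ∎

### A.4 Proof of Proposition 6.1

Here $\bar\alpha_i=s_i:=(i+1)/K$ and $|\gamma_t|\asymp1$. For any set $I\subseteq\{0,\dots,t-1\}$, Cauchy–Schwarz gives
$$\Omega_t\le\frac rK\sum_{i\in I}s_i+\delta\Big(\frac1K\sum_{i<t,\ i\notin I}\gamma_i^{-2}\Big)^{1/2}.\tag{16}$$
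Below, $c$ is a small constant depending on $\phi$.

(a) Let $u=(\delta/r)^{2/5}$. In (16), the choice $I=\emptyset$ gives $O(\sqrt K\delta)$. The choice $I=\{i:s_i\le u\}$ gives $O(ru^2+\delta/\sqrt u)=O(r^{1/5}\delta^{4/5})$. Conversely, if $u\ge1/K$, then $b_i=crs_i\mathbf 1(s_i\le u)$ is feasible and has value of order $ru^2$. If $u<1/K$, then $b_i=c\delta K^{3/2}\mathbf 1(i=0)$ is feasible and has value $c\sqrt K\delta$.

(b) Let $u=(\delta/r)^{2/3}$, so that $u\ge2/K$ for small $\delta$. The choice $I=\{i:s_i\le u\text{ or }|s_i-s_*|\le u\}$ gives $O(ru+\delta/\sqrt u)=O(r^{1/3}\delta^{2/3})$. The feasible vector $b_i=crs_i\mathbf 1(|s_i-s_*|\le u)$ attains this order.

(c) Always $\Omega_t\le r$. Taking $b_i=rs_i$ on the interval and zero elsewhere attains this order.

In each case the resulting order is at least $\delta$, so it is also the order of $\omega_t$. ∎

### A.5 Proof of Theorem 6.2

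All constants in this proof are universal. Put $w_i=\pi(1-\pi)G_{i-1}$, $\epsilon=\max_i|g_i-\tau_i|$ and $d_i=|u_i-v_i|\le2\sqrt2$. By direct calculation and (2),
$$\mathbb E[\rho_i\mid X]=f_i\le w_i,\qquad \mathbb E[V_i\mid X]=w_i(\tau_{i-1},\tau_i).$$
Moreover, $f_0=w_0$ and $f_i$ is nonincreasing in $i$.

*Size and variance.* Dividing points of two rays by the smaller of their two scale factors keeps them on the rays and does not increase their distance. So a closest pair exists in which one point has norm at most $\sqrt2$. The least-norm closest pair is therefore bounded.

The $i$-th term of (5) is thus $O(d_i|A-\pi|Y_i)$. Put $D_h^2=\mathbb E\sum_if_id_i^2$. Then $|\psi_{g,h}|\lesssim K$ and $\mathbb E\psi_{g,h}^2\lesssim KD_h^2$.

*Mean.* Where $f_i=0$, the $i$-th term vanishes almost surely. Elsewhere, $y=(w_i/f_i)(g_{i-1},g_i)$ lies in $\mathcal R_i(g)$, and the conditional mean of the term is
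$$f_i\big(|y-u_i|^2-|y-v_i|^2\big)+O(\epsilon).$$
By (8), this is at most $-f_id_i^2+O(\epsilon)$. Lemma A.1 gives
$$\mathbb ED_{\hat\tau}^2\lesssim K\{\log(2|\mathcal G|)/n+\mathbb E\epsilon\}.\tag{17}$$

*Stability.* Let $\gamma=g(x)$ and $\gamma'=\hat\tau(x)$. We claim that
$$\kappa_t(\gamma)\,|\gamma_t'-\gamma_t|\le2\sum_{i\le t}d_i .\tag{18}$$
If $\gamma_t=0$, then $\mathcal R_t(\gamma)$ lies on the first axis, so $d_t\ge|\gamma_t'|$. If $\kappa_t(\gamma)=0$, there is nothing to prove.

Otherwise $\gamma_0,\dots,\gamma_t$ are all nonzero. We have $d_0=|\gamma_0'-\gamma_0|$. For $i\ge1$, the distance from $\mathcal R_i(\gamma')$ to the line spanned by $(\gamma_{i-1},\gamma_i)$ gives
$$d_i\ge\frac{|\gamma_i'\gamma_{i-1}-\gamma_{i-1}'\gamma_i|}{|\gamma_{i-1}|+|\gamma_i|},\qquad\text{so}\qquad \Big|\frac{\gamma_i'}{\gamma_i}-\frac{\gamma_{i-1}'}{\gamma_{i-1}}\Big|\le\frac{2d_i}{\min_{j\le t}|\gamma_j|}.$$
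Summing over $i$ proves (18).

By (18), Cauchy–Schwarz and the monotonicity of $f_i$,
$$\max_tf_t\,\kappa_t(g)^2(\hat\tau_t-g_t)^2\le4K\sum_if_id_i^2 .$$
Combining this with (17) and $(g_t-\tau_t)^2\le2\epsilon$ proves the theorem. ∎

## Appendix B: Discussion

**Limitations.**

- The improvement over the product rate requires a simple model for the whole curve and a small between-arm censoring error. That error enters Theorem 5.1 at first order.
- Theorem 5.2 uses known bounds $r$ and $\zeta$, and we do not prove adaptation to them. It bounds the product $\varepsilon_S\varepsilon_G$. Separate bounds on its factors could permit faster rates, as could particular model classes.
- The lower bounds concern the usual observation scheme, in which a censoring time tied with an event is not recorded.
- The learners compare all pairs of candidates. We give no efficient algorithm for large classes and report no experiments.
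- We do not claim that the factor $K^2$ in Theorem 6.2 is optimal.

**Conclusion.** In the setting of Theorem 5.2, the product rate of orthogonal survival learning is optimal when the between-arm censoring error is at least as large as the product, or when the effect is absent for a stretch of follow-up. In other cases, earlier treatment effects can correct the censoring model, and (3) gives the size of the gain up to constants.
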